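# What Is a Patient's History Worth? Sharp Rates for Dynamic Personalized Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening schedule can be fixed in advance from a patient's features, or it can be revised after every test. We determine how many tests revision can save when the expected delay in detection must be at most a small number $\varepsilon$. For an arbitrary disease process we find the exact coefficient of $1/\varepsilon$ in the optimal number of tests. The saving is a bounded factor precisely when the onset of disease retains a nonzero hazard given the patient's entire past. We then study diseases that begin when a marker with Hurst index $H\in(0,1)$ reaches a threshold. If the marker is read with noise level $\sigma$, the optimal number of tests has order

$$(\sigma^{1/H}/\varepsilon)^{2H/(2H+1)}+(\log 1/\varepsilon)^{1+1/(2H)}.$$

An explicit policy attains this rate. For a Brownian marker, fixed schedules need order $1/\varepsilon$ tests, while dynamic policies need order $\varepsilon^{-1/2}$ with noisy readings and $\log^2(1/\varepsilon)$ with exact readings. The rougher the course of the disease, the smaller the exponent in the noisy case.

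## 1 Introduction

A negative screening test usually carries some information besides the absence of disease, such as a biomarker level or an imaging score. This information can be used to choose the date of the next test. Ahuja, Zame and van der Schaar [1] built a framework, DPSCREEN, around this idea. They distinguish personalization to a patient's *features* from personalization to her *history*, and they treat both survival models and first-hitting-time models. In their experiments they minimize the number of screens subject to a bound on the expected delay.

Personalization to history is much the harder kind to compute and to administer. It is therefore natural to ask what it buys. Does it save a percentage of the tests, or can it change their order of magnitude? Which property of the disease decides?

This paper answers both questions in the regime of small delay. Theorem 1 gives the limiting ratio between the best fixed schedule and the best dynamic policy, with no Markov or smoothness assumptions. In survival models the ratio is finite and does not depend on the measurement noise. Theorem 2, our main result, shows that first-hitting-time models with a fractional Brownian marker behave differently. There history changes the exponent of the trade-off, and the noise matters a great deal. The upper and lower bounds match up to constants, uniformly in the noise level.

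One might expect a smoothly progressing disease to be the easiest to anticipate. With noisy readings the rates say the opposite. Linear growth requires order $\varepsilon^{-2/3}$ tests, Brownian growth requires order $\varepsilon^{-1/2}$, and rougher growth requires fewer still.

## 2 Model and Problem Formulation

**Time and Features** Time runs over $[0,1]$. The patient's features $x$ are a random variable observed at time $0$.

**Disease Model** The patient has a hidden, real-valued, right-continuous *marker* $X_t$ and an *onset time* $\tau\in(0,\infty]$. Disease is absorbing: it is present at every $t\ge\tau$. The joint law of $(x,X,\tau)$ is known and otherwise arbitrary.

**Tests** A test at time $t$ is positive exactly when $\tau\le t$. It also returns a *reading* $X_t+\sigma\xi$, where $\xi$ is a fresh standard normal variable. Several tests may be made at one visit, and each is counted.

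**Screening Policies** A policy chooses times $0\le t_1\le t_2\le\dots\le1$. Each is a measurable function of $x$, the earlier results and an independent random seed. Screening ends at the first positive test or the first test at time $1$, and must end almost surely. A policy is *static* if it ignores the readings.

In proofs we continue the sequence $(t_i)$ past detection by giving the policy true readings and reporting every test as negative. We set $t_0=0$ and keep $t_i=1$ once time $1$ is reached.

**Optimal Screening** Let $N$ be the number of tests performed and $\Delta=(t_N-\tau)^+$ the delay. Define

$$N^*(\varepsilon)=\inf\{E N: E\Delta\le\varepsilon\}.$$

Let $N^0(\varepsilon)$ be the same infimum over static policies. The ratio $N^0/N^*$ is the value of history.

**Comment** This is a continuous-time version of the constrained problem in [1, Section 4], with real-valued readings and without self-examination. As in Proposition 1 of [1], the diagnosis is accurate. False negatives are treated in Section 3.3.

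## 3 Proposed Approach

**Hazards** Let $\mathcal F_t$ be generated by $x$ and by $X_s,\mathbf 1\{\tau\le s\}$ for $s\le t$. Let $\mathcal P$ be the predictable $\sigma$-field on $\Omega\times(0,1]$, generated by the sets $D\times(s,t]$ with $D\in\mathcal F_s$. Two finite measures on $\mathcal P$ record where onset occurs and where time at risk is spent:

$$\int g\,d\mu=E[g_\tau;\ \tau\le1],\qquad \int g\,d\nu=E\int_0^{\tau\wedge1}g_t\,dt .$$

Write $\mu=\lambda\nu+\mu^\perp$ for the Lebesgue decomposition. Then $\lambda_t$ is the hazard given the entire past. Using only $D\in\sigma(x)$ gives the hazard $\lambda^0_t$ given the features. Put

$$A=E\int_0^{\tau\wedge1}\sqrt{\lambda_t}\,dt,\qquad A_0=E\int_0^{\tau\wedge1}\sqrt{\lambda^0_t}\,dt .$$

All proofs are in the Appendix.

### 3.1 The Value of History in a General Model

**Theorem 1** For every disease model and every $\sigma\ge0$,

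$$\lim_{\varepsilon\to0}\varepsilon N^*(\varepsilon)=\tfrac12A^2,\qquad \lim_{\varepsilon\to0}\varepsilon N^0(\varepsilon)=\tfrac12A_0^2 .$$

In particular, if $A_0>0$, the value of history tends to $(A_0/A)^2$. It tends to infinity if and only if $\mu$ and $\nu$ are mutually singular.

The static limit is the classical square-root law [2][3]. The dynamic limit shows that noisy readings do as well, to first order, as knowledge of the whole past of the marker. When $A=0$, the theorem says only that $N^*=o(1/\varepsilon)$. We next find the true order in a basic family of such models.

### 3.2 Constructing a Rate-Optimal Policy for Threshold Models

Fix the patient's features, and let $X_t$ be her distance from a disease threshold:

$$X_t=m(t)+B_t,\qquad \tau=\inf\{t\in[0,1]:X_t\le0\}. \tag{1}$$

Here $m$ is Lipschitz, $m(0)>0$ and $\inf\emptyset=\infty$. The process $B$ is fractional Brownian motion with index $H\in(0,1)$: the continuous centered Gaussian process with $B_0=0$ and $E(B_t-B_s)^2=|t-s|^{2H}$. For $H=1/2$ this is the Wiener model of threshold regression [4]. For other $H$ the marker is not Markov.

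**Theorem 2** In model (1), $N^0(\varepsilon)\asymp1/\varepsilon$, while

$$N^*(\varepsilon)\asymp\Big(\frac{\sigma^{1/H}}{\varepsilon}\Big)^{\frac{2H}{2H+1}}+\Big(\log\frac1\varepsilon\Big)^{1+\frac1{2H}}$$

for all $0<\varepsilon\le1/2$ and $0\le\sigma\le1$. The implied constants depend only on $H$ and $m$.

Here is the intuition for the first term. With $n$ readings the marker can be located to within $\sigma/\sqrt n$. It covers this distance in time $(\sigma/\sqrt n)^{1/H}$, so the onset hides in a window of that length. Spreading $n$ tests over the window leaves a delay of $(\sigma/\sqrt n)^{1/H}/n$. A rough marker crosses small distances quickly, which shortens the window. It could also produce many near misses that waste tests, and the main step of the proof shows that it does not.

**The Policy** Put

$$\ell_j=2^{-j},\quad \delta_j=\ell_j^H,\quad n_j=\max\{1,\lceil\sigma^2/\delta_j^2\rceil\},\quad h_j=\ell_j/n_j .$$

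Let $J$ be the least $j\ge0$ with $h_j\le\varepsilon/2$, and let $u_j=K\sqrt{J-j}$ for a large constant $K$. A *slot of level $j$* is an interval $[k\ell_j,(k+1)\ell_j]\subset[0,1]$ with $k$ an integer. The policy processes $[0,1]$ as follows, stopping at the first positive test.

**Algorithm 1** To process a slot $[a,a+\ell_j]$:

1. If $j<J$, test $n_j$ times at time $a$. If the mean reading is at most $u_j\delta_j$, *split* the slot: process its left half, then its right half, and return.
2. If the slot was not split, test at $a+h_j,a+2h_j,\dots,a+\ell_j$.

The policy keeps no beliefs. From the model it needs only $H$, $\sigma$ and a bound on the Lipschitz constant of $m$, which together with $H$ determines $K$.

### 3.3 Robustness

**False Negatives** Suppose that each test at a time $t\ge\tau$ is positive only with probability $p\in(0,1]$, independently of everything else.

**Proposition 1** In model (1), for fixed $p$ and fixed $\sigma\in(0,1]$, we still have $N^*(\varepsilon)\asymp\varepsilon^{-2H/(2H+1)}$.

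## 4 Illustrative Examples

**Two states:** If the marker is constant before onset, then $A=A_0$. With accurate diagnosis, history has no first-order value.

**An intermediate state:** Let a Markov chain move from Healthy to Risky and then, at rate $b$, to Disease. Let the marker indicate that Healthy has been left. Write $r(t)$ for the probability of being Risky at time $t$, and $S(t)=P(\tau>t)$. Then $A=\sqrt b\int r$ and $A_0=\sqrt b\int\sqrt{rS}$, so

$$N^*/N^0\to\Big(\int_0^1 r\Big/\int_0^1\sqrt{rS}\Big)^2 .$$

The fraction of tests still needed is roughly the fraction of disease-free patients who are Risky.

**Deterministic growth:** Suppose the growth curve is known and only the patient's position on it is not.

**Proposition 2** If $\tau$ is uniform on $(0,1]$, $X_t=\tau-t$ and $\sigma>0$ is fixed, then $N^*(\varepsilon)\asymp\varepsilon^{-2/3}$.

Table 1: Order of the optimal number of tests as $\varepsilon\to0$.

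| Disease model | Static | Dynamic |
|---|---|---|
| Nonzero hazard given the past | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Linear growth, noisy readings | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ |
| Brownian marker, noisy readings | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Marker with $H=1/4$, noisy readings | $\varepsilon^{-1}$ | $\varepsilon^{-1/3}$ |
| Brownian marker, exact readings | $\varepsilon^{-1}$ | $\log^2(1/\varepsilon)$ |

## 5 Related Works

**Screening and inspection:** Kirch and Klein [2] and Keller [3] derived the square-root rule for fixed schedules. The disappearance of the singular part in Theorem 1 parallels a familiar fact in high-resolution quantization [5]. History-dependent policies are computed in [1][6][7], which evaluate them numerically. We know of no earlier determination of the optimal rate for dynamic policies in threshold models, even for $H=1/2$.

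**Tracking passage times:** Burnashev and Tchamkerten [8] estimate the passage time of a Wiener process from a noisy or delayed copy of it. De Angelis, Garg and Zhou [9] study quickest detection with costly, fallible inspections. In both works a process is observed continuously at no charge. In our problem every reading costs a test.

**Adaptive bisection:** The idea of halving an interval when the path lies within a multiple of $\ell^H$ of the threshold appears in the sampler of Walter and Wiese [10], who estimate a running time cubic in the logarithm of the resolution. Their sampler sees exact values and may go back in time, neither of which is available in screening. Algorithm 1 is a forward-only version for noisy data, and we prove it optimal up to constants.

**Fractional Brownian motion:** Lemma 1 below is closely related to known persistence bounds [11][12], and [13] obtains sharp persistence asymptotics in the rough case. We need a version with a trend, together with control of the path at the random time $\tau$, and we prove both directly. Finite-range decompositions are a standard tool [14]. The shift argument in Lemma 3 adapts an idea used for stationary processes in [15].

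## 6 Conclusion

The value of a patient's history depends on how the disease begins. If onset retains a hazard given the whole past, history saves a constant factor, which we have computed. If onset is the threshold crossing of a fractional Brownian marker, history improves the exponent by an amount set by the roughness of the marker. These results concern linear delay costs and small delays. They do not cover self-examination, and we have not identified the leading constants in Theorem 2.

## Appendix

### Appendix A

**Proof of Theorem 1.** We treat $N^*$. The proof for $N^0$ is the same, with $\sigma(x)$ in place of $\mathcal F_s$ and no use of readings. We may assume $\mu\ne0$, since otherwise one test suffices.

*Lower bound.* Put $R_t=t_{i+1}-t$ on each $(t_i,t_{i+1}]$, and $R_t=0$ elsewhere. For fixed seed and noise, $R$ is a countable sum of left-continuous adapted processes, so it is $\mathcal P$-measurable. Since $\Delta=R_\tau$ on $\{\tau\le1\}$,

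$$E\Delta\ge E\int_0^{b}R_t\lambda_t\,dt,\qquad b=\tau\wedge1. \tag{2}$$

Fix an outcome with $\lambda\in L^1[0,b]$, which holds almost surely. Let $\gamma>0$, let $q$ be a positive step function on $[0,b]$ with $k$ steps, and put $a=\sqrt{2\gamma/q}$. Then

$$R\lambda\ \ge\ \min(R,a)\lambda\ \ge\ aq-q(a-R)^+-a|\lambda-q| .$$

The tests and the steps cut $(0,b]$ into at most $N+k$ intervals. On each, $q$ is constant and $R\ge0$ has slope $-1$, so the integral of $q(a-R)^+$ is at most $qa^2/2=\gamma$. Hence

$$\sqrt\gamma\,N+\frac1{\sqrt\gamma}\int_0^bR\lambda\ \ge\ \sqrt2\int_0^b\Big(\sqrt q-\frac{|\lambda-q|}{\sqrt q}\Big)-k\sqrt\gamma . \tag{3}$$

Take any sequence $\varepsilon\to0$ and policies with $E\Delta\le\varepsilon$. Set $\gamma=(\beta\varepsilon)^2$ with $\beta>0$ fixed, and take the lower limit in (3). Next let step functions $q\ge\eta>0$ tend to $\lambda+\eta$ in $L^1$. The right side becomes $\sqrt2\int_0^b\lambda/\sqrt{\lambda+\eta}$, which increases to $\sqrt2\int_0^b\sqrt\lambda$ as $\eta\to0$. Fatou's lemma and (2) now give

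$$\beta\liminf\varepsilon EN+1/\beta\ge\sqrt2A .$$

If $A>0$, the choice $\beta=\sqrt2/A$ gives $\liminf\varepsilon EN\ge A^2/2$. If $A=0$ there is nothing to prove.

*Upper bound.* We claim that for $0<\eta<1$ and every $\mathcal P$-measurable $g$ with values in $[\eta,1/\eta]$,

$$\limsup_{\varepsilon\to0}\varepsilon N^*(\varepsilon)\le\frac12\int g\,d\nu\int g^{-1}d\mu . \tag{4}$$

The right side is continuous in $L^1(\mu+\nu)$ on such functions. So it suffices to treat $g=\sum_kg_k\mathbf 1_{(s_k,s_{k+1}]}$, where $(s_k)$ is a finite grid from $0$ to $1$ and $g_k\in[\eta,1/\eta]$ is a function of $x,X_{s_0},\dots,X_{s_k}$. To see that these are dense, note that finite unions of the generating rectangles form an algebra, and that each event in $\mathcal F_s$ can be approximated by one involving finitely many times. The variables $\mathbf 1\{\tau\le s\}$ can be dropped because both measures are carried by $\{t\le\tau\}$.

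Test $r$ times at each $s_k<1$. Let $\hat g_k$ be the conditional expectation of $g_k$ given $x$ and these readings at $s_0,\dots,s_k$, regarded as defined whether or not screening has ended. Between $s_k$ and $s_{k+1}$, test at the times $s_k+(\theta+i)/(n\hat g_k)$, $i\ge0$, where $\theta$ is an independent uniform variable on $(0,1)$. Finish with a test at time $1$. Averaging over $\theta$ gives

$$EN\le n\int\hat g\,d\nu+O(1),\qquad E\Delta\le\frac1{2n}\int\hat g^{-1}d\mu ,$$

where the $O(1)$ term does not depend on $n$. This proves (4) for $\hat g$. As $r\to\infty$, the law of large numbers and martingale convergence give $\hat g_k\to g_k$ almost surely. This proves (4) for $g$.

Finally, let $g=1/\eta$ on a $\nu$-null set carrying $\mu^\perp$. Elsewhere let $g$ be $\sqrt\lambda$ clipped to $[\eta,1/\eta]$. As $\eta\to0$, both integrals in (4) tend to $A$ by dominated convergence, since $g\le1+\sqrt\lambda$ and $\lambda/g\le\sqrt\lambda+\lambda$ hold $\nu$-almost everywhere. ∎

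### Appendix B

In Appendices B–D we work in model (1). The positive constants $c,C$ depend only on $H$ and $m$. In Appendices B and C they depend on $m$ only through its Lipschitz constant $\mathrm{Lip}(m)$.

**Decomposition by scale.** Let $\varphi$ be smooth, positive on $(-\frac12,\frac12)$ and zero elsewhere. Put $\rho(t)=\int\varphi(y)\varphi(y+t)\,dy$. Then $\rho$ is smooth, even and positive definite. It is positive on $(-1,1)$ and zero elsewhere. Let $Y_j$, $j\in\mathbb Z$, be independent, smooth, centered stationary Gaussian processes with

$$EY_j(0)Y_j(t)=\kappa\int_{\ell_j/2}^{\ell_j}r^{2H-1}\rho(t/r)\,dr .$$

The variances of $Y_j(t)-Y_j(0)$ sum to $2\kappa\int_0^\infty r^{2H-1}(\rho(0)-\rho(t/r))\,dr$. This is finite because $0<H<1$, and it equals $|t|^{2H}$ for a suitable $\kappa$. We may therefore take $B=\sum_j(Y_j-Y_j(0))$. For each $j$ write $X=F_j+U_j$, where

$$U_j=\sum_{i\ge j}Y_i,\qquad F_j=m-U_j(0)+\sum_{i<j}(Y_i-Y_i(0)).$$

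Almost surely the first series converges locally uniformly and the second converges in $C^1[0,1]$. This follows from $E\sup_{[0,1]}|Y_i|\le C\delta_i\sqrt{i+1}$ for $i\ge0$ and $E\sup_{[0,1]}|Y_i'|\le C\delta_i/\ell_i$ for $i<0$. We use three properties.

**(P1)** The pair $(U_j(\ell_j\,\cdot),Y_j(\ell_j\,\cdot))/\delta_j$ is stationary, and its law does not depend on $j$. Also $EU_j(s)U_j(t)\ge c\delta_j^2$ when $|s-t|\le\ell_j/2$.

**(P2)** For a given $j$, let $\mathcal G_t$ be generated by the whole paths $Y_i$ for $i<j$, and by $Y_i$ on $[0,t]$ for $i\ge j$. Then $F_j$ is $\mathcal G_0$-measurable, and $X$ on $[0,t]$ is $\mathcal G_t$-measurable. The family $(Y_i)_{i\ge j}$ on $[t+\ell_j,\infty)$ is independent of $\mathcal G_t$.

**(P3)** Put $W_j(I)=\sup_I(|U_j|+\ell_j|Y_j'|)/\delta_j$. For a fixed interval $I$ of length at most $5\ell_j$, we have $P(W_j(I)>v)\le Ce^{-cv^2}$. This follows from (P1) and Fernique's theorem that the norm of a Gaussian vector in a separable Banach space has Gaussian tails.

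**Lemma 1 (few near misses)** For $j\ge0$, let $M_j(u)$ be the expected number of level-$j$ slots $I$ that start strictly before $\tau$ and satisfy $\min_IX\le u\delta_j$. Then $M_j(u)\le Cu^{1/H}$ for all $u\ge1$.

*Proof.* Put $\bar M_j=\max\{1,M_0(1),\dots,M_j(1)\}$, which is finite. Given $u\ge1$, let $i\ge0$ be the least integer with $2^{iH}\ge u$. If $i\le j$, each slot counted in $M_j(u)$ lies in a slot counted in $M_{j-i}(1)$. If $i>j$, there are fewer than $2^i$ slots in all. In both cases

$$M_j(u)\le2^i\bar M_j\le2u^{1/H}\bar M_j . \tag{5}$$

It remains to bound $\bar M_j$. Fix $j$ and write $\ell=\ell_j$, $\delta=\delta_j$ and $I_k=[k\ell,(k+1)\ell]$. For $3\le k<2^j$ define

$$D_k(u)=\{\tau>(k-3)\ell,\ \min_{I_k}F_j\le u\delta\},\qquad Z(u)=\sum_{k\ge3}P(D_k(u)).$$

The event $D_k(u)$ belongs to $\mathcal G_{(k-3)\ell}$. Let $\zeta_k$ be the value of $U_j/\delta$ at the first minimizer of $F_j$ on $I_k$. By (P1) and (P2), $\zeta_k$ is independent of $D_k(u)$ and has the law of $U_0(0)$.

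On $D_k(u)\cap\{\zeta_k\le-u\}$ we have $(k-3)\ell<\tau\le(k+1)\ell$, which holds for at most four $k$. On $D_k(u)\cap\{\zeta_k\le0\}$, either $I_k$ is counted in $M_j(u)$ or $(k-3)\ell<\tau\le k\ell$. Therefore

$$Z(u)\le\frac4{P(U_0(0)\le-u)},\qquad Z(u)\le2M_j(u)+6 . \tag{6}$$

Put $V_k=W_j([(k-2)\ell,(k+3)\ell])$. For $k\ge3$ this is also independent of $\mathcal G_{(k-3)\ell}$. If $\min_{I_k}X\le\delta$ and $V_k\le n+1$, then $\min_{I_k}F_j\le(n+2)\delta$. For an integer $v\ge1$, splitting according to $n<V_k\le n+1$ gives

$$T(v):=\sum_{k\ge3}P\big(\tau>k\ell,\ \min_{I_k}X\le\delta,\ V_k>v\big)\le\sum_{n\ge v}Ce^{-cn^2}Z(n+2)\le C\bar M_je^{-cv^2}. \tag{7}$$

The last step uses (5) and the second bound in (6), with a smaller $c$.

Fix $v$, independently of $j$, so that $T(v)\le\bar M_j/2$. By the first bound in (6),

$$M_j(1)\le3+Z(v+1)+T(v)\le C+\bar M_j/2 .$$

This holds for every $j$, and $\bar M_j$ is nondecreasing. Hence $\bar M_j\le C+\bar M_j/2$, so $\bar M_j\le2C$. ∎

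**Lemma 2 (regularity at onset)** For each $j\ge0$ there is a variable $\Lambda_j$, a function of $(Y_i)$, with $P(\Lambda_j>u)\le Ce^{-cu^2}$ and the following property. If $\tau\le1$, then on $[\tau-2\ell_j,\tau+2\ell_j]\cap[0,1]$ we have $|X|\le\Lambda_j\delta_j$, and $F_j$ is $\Lambda_j\delta_j/\ell_j$-Lipschitz.

*Proof.* Put $w_i=W_i([\tau-2\ell_i,\tau+2\ell_i])$ if $\tau\le1$, and $w_i=0$ otherwise. Let $i\ge0$ and use the notation of Lemma 1 at level $i$. If $k\ell_i<\tau\le(k+1)\ell_i$, then $\min_{I_k}X\le0$ and $w_i\le V_k$. So (7), the bound on $\bar M_i$, and (P3) for $k\le2$ give $P(w_i>v)\le Ce^{-cv^2}$. For $i<0$ the same bound follows from $w_i\le W_i([-2\ell_i,3\ell_i])$. Thus $\|w_i\|_{L^r}\le C\sqrt r$ for all $r\ge1$ and all $i$.

Define

$$\Lambda_j=4\Big(\mathrm{Lip}(m)+\sum_{i\le j}2^{-(1-H)(j-i)}w_i\Big).$$

Minkowski's inequality gives $\|\Lambda_j\|_{L^r}\le C\sqrt r$, which implies the tail bound. On the stated window, $|Y_i'|\le w_i2^{(1-H)i}$ for $i<j$. Since $\delta_j/\ell_j=2^{(1-H)j}\ge1$, the Lipschitz constant of $F_j$ there is at most $\Lambda_j\delta_j/(4\ell_j)$. Finally $X_\tau=0$, so $|X|\le\Lambda_j\delta_j/2+2w_j\delta_j\le\Lambda_j\delta_j$. ∎

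**Lemma 3 (coarse scales do not locate the onset)** Let $j\ge0$, $u\ge1$ and $h>0$. Let $t\in[0,1]$ be $\mathcal G_0$-measurable. On the event that $t\ge2\ell_j$ and $F_j$ is $u\delta_j/\ell_j$-Lipschitz on $[t-\ell_j/2,t]$,

$$P(t-h<\tau\le t\mid\mathcal G_0)\le Cuh/\ell_j .$$

*Proof.* Drop the index $j$ and condition on $\mathcal G_0$. Then $F$ and $t$ are fixed, and by (P2), $U$ keeps its stationary law on $[\ell,\infty)$. We may assume $h\le\ell/4$. Write $G(a,b)=P(\min_{[a,b]}(F+U)>0)$. For any $a\in[t-\ell/2,t-\ell/4]$, the probability in question is at most

$$G(a,t-h)-G(a,t)=[G(a,t-h)-G(a+h,t)]+[G(a+h,t)-G(a,t)] .$$

The second bracket telescopes along $a=t-\ell/2+ih$, $0\le i\le\lfloor\ell/(4h)\rfloor$, with sum at most $1$. Choose one of these $a$ for which it is at most $4h/\ell$.

Let $\Xi=\min_{[a,t-h]}(F+U)$. Stationarity and the Lipschitz bound give $G(a+h,t)\ge P(\Xi>u\delta h/\ell)$. So the first bracket is at most $P(0<\Xi\le u\delta h/\ell)$.

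Write $U(s)=\beta(s)\zeta+U^\perp(s)$, where $\zeta$ is $U(t)$ normalized to variance one and $U^\perp$ is independent of $\zeta$. By (P1), $\beta\ge c\delta$ on $[t-\ell/2,t]$. Given $U^\perp$, the variable $\Xi$ therefore increases in $\zeta$ with slope at least $c\delta$. It lies in a given interval of length $u\delta h/\ell$ with probability at most $Cuh/\ell$. ∎

### Appendix C

**Proof of Theorem 2: upper bound.** Run Algorithm 1, and write $L=\log(1/\varepsilon)$. We have $1\le J\le CL$ and $n_j\le n_{j+1}\le4n_j$, so $h_j\le8^{J-j}h_J$ for $j\le J$.

Assign in advance to each level-$j$ slot $I$ the error $\delta_j\zeta_I$ of its mean reading. The $\zeta_I$ are centered normal variables with variance at most $1$. They are independent of $(Y_i)$ and identically distributed within a level.

*Delay.* Suppose $\tau\le1$. Then $\tau\in(a,a+\ell_j]$ for some processed slot $I=[a,a+\ell_j]$ that is not split, and $\Delta\le h_j$. If $j<J$, then $X_a+\delta_j\zeta_I>u_j\delta_j$, so $\Lambda_j+\zeta_I>u_j$ by Lemma 2. For each fixed $j$, the level-$j$ slot containing $\tau$ is a function of $X$. This event therefore has probability at most $Ce^{-cu_j^2}$. For $K$ large,

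$$E\Delta\le h_J\Big(1+C\sum_{i\ge1}8^ie^{-cK^2i}\Big)\le2h_J\le\varepsilon .$$

*Number of tests.* A slot $I=[a,a+\ell_j]$ is processed only if $\tau>a$, because for $a>0$ the preceding slot ends with a test at $a$. It is split only if also $X_a\le(u_j+|\zeta_I|)\delta_j$. By Lemma 1, the expected number of level-$j$ slots that are split is at most $EM_j(u_j+|\zeta_I|)\le Cu_j^{1/H}$.

Each split creates two slots, and each of them uses at most $2n_{j+1}$ tests of its own. Since $n_0=1$,

$$EN\le2+C\sum_{j<J}(J-j)^{\frac1{2H}}\Big(1+\frac{\sigma^2}{\delta_j^2}\Big)\le C\Big(J^{1+\frac1{2H}}+\frac{\sigma^2}{\delta_{J-1}^2}\Big).$$

If $\sigma>0$, the minimality of $J$ gives $\varepsilon/2<h_{J-1}\le\ell_{J-1}^{2H+1}/\sigma^2$. Hence $\sigma^2/\delta_{J-1}^2\le C(\sigma^{1/H}/\varepsilon)^{2H/(2H+1)}$. ∎

### Appendix D

**Proof of Theorem 2: lower bounds.** Since $\tau>0$ and $P(X_1\le0)>0$, we can fix $s_0>0$ with $q:=P(s_0\le\tau\le1)>0$.

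*Static policies.* Each $F_j$ is almost surely Lipschitz on $[0,1]$. Letting $u\to\infty$ and then $j\to\infty$ in Lemma 3 shows that the law of $\tau$ is absolutely continuous on $(0,1]$. So $A_0>0$, and Theorem 1 gives $N^0\asymp1/\varepsilon$.

Now take any policy with $E\Delta\le\varepsilon$. We bound $EN$ below by each of the two terms in the theorem.

*The noise term.* Let $\sigma>0$, $n=\lceil4EN/q\rceil$ and $h=4\varepsilon/q$. By Markov's inequality for $N$ and $\Delta$, the event

$$D=\{s_0\le\tau\le1,\ \text{ and } t_i-h<\tau\le t_i\text{ for some }i\le n\}$$

has probability at least $q/2$. For a small constant $\gamma$, let $j$ be the least integer with $n\delta_j^2\le\gamma\sigma^2$. Then $\delta_j^2>\gamma\sigma^2/(4n)$. Also $\delta_j^2\le\gamma$, so $2\ell_j\le s_0$ if $\gamma$ is small enough.

Let $Q$ be the law under which the policy receives the readings $F_j(t_i)+\sigma\xi_i$ in place of the true ones, while $(Y_i)$ keeps its law. Under $Q$, once the seed and the noise are fixed, every $t_i$ is $\mathcal G_0$-measurable. Given $\mathcal G_0$, the variable $U_j(t)$ has variance at most $C\delta_j^2$, and its mean is at most $\sum_{k\ge j}|Y_k(0)|$ in absolute value. Hence $E_QU_j(t_i)^2\le C\delta_j^2$.

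For the joint laws of $(Y_i)$, the seed and the first $n$ readings, the chain rule gives

$$\mathrm{KL}(Q\,\|\,P)=\sum_{i\le n}\frac{E_QU_j(t_i)^2}{2\sigma^2}\le C\gamma .$$

Pinsker's inequality, $|P(D)-Q(D)|\le\sqrt{\mathrm{KL}/2}$, gives $Q(D)\ge q/4$ for small $\gamma$. By Lemma 2, fix a constant $u\ge1$ with $Q(\Lambda_j>u)\le q/8$.

Suppose $h\le\ell_j$. On $D\cap\{\Lambda_j\le u\}$ there is an $i\le n$ such that $t_i\ge2\ell_j$, $t_i-h<\tau\le t_i$, and $F_j$ is $u\delta_j/\ell_j$-Lipschitz on $[t_i-\ell_j/2,t_i]$. Lemma 3 and a union bound give $q/8\le Cnuh/\ell_j$.

So $nh\ge c\ell_j$, which also holds trivially if $h>\ell_j$. Thus $n\varepsilon\ge c(\sigma^2/n)^{1/(2H)}$. Since $EN\ge1$, we have $n\le C\,EN$, and therefore

$$EN\ge c\,(\sigma^{1/H}/\varepsilon)^{2H/(2H+1)} .$$

*The logarithmic term.* Let $\sigma\ge0$ and $L=\log(1/\varepsilon)$. Since $N\ge1$, we may assume that $\varepsilon$ is small. Fix a constant $\alpha>0$ so small that $P(U_0(0)\le-3\alpha\sqrt L)\ge\varepsilon^{1/2}$ for all small $\varepsilon$.

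Let $j\ge0$, and let $t\ge0$ be a multiple of $\ell_j$ with $t+2\ell_j\le1$. Say that $(j,t)$ is a *lapse* if $\tau>t$, $X_t\le\alpha\sqrt L\,\delta_j$, and no test is made in $(t,t+2\ell_j]$. The first test after $t$ is chosen from readings taken by time $t$. So for fixed seed and noise, this event belongs to $\mathcal G_t$. We first show that lapses are rare.

Put $\Pi=F_j(t+\ell_j)-X_t$, so that $X_{t+\ell_j}-X_t=\Pi+U_j(t+\ell_j)$. By (P2), $\Pi$ is $\mathcal G_t$-measurable and the other summand is independent of $\mathcal G_t$. Hence $\Pi$ is Gaussian with variance at most $\delta_j^2$ and mean at most $\mathrm{Lip}(m)\delta_j$. For small $\varepsilon$ this gives $P(\Pi>2\alpha\sqrt L\,\delta_j)\le\varepsilon^{\alpha^2/2}$.

Given a lapse with $\Pi\le2\alpha\sqrt L\,\delta_j$, we have $X_{t+\ell_j}\le0$ with conditional probability at least $\varepsilon^{1/2}$, and then $\Delta\ge\ell_j$. As $P(\Delta\ge\ell_j)\le\varepsilon/\ell_j$,

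$$P((j,t)\text{ is a lapse})\le\varepsilon^{\alpha^2/2}+\varepsilon^{1/2}/\ell_j .$$

Put $\eta=\min\{\alpha^2/4,1/5\}$. There are at most $2\varepsilon^{-\eta}$ pairs $(j,t)$ with $\ell_j\ge\varepsilon^\eta$. For small $\varepsilon$, the probability that any of them is a lapse is therefore at most $q/4$.

Fix a constant $u$ with $P(\Lambda_i>u)\le q/4$ for all $i\ge0$. Let $r$ be the largest integer with $u2^{rH}\le\alpha\sqrt L$, so $2^r\asymp L^{1/(2H)}$. At least $cL$ integers $i$ satisfy $\ell_i\le s_0$ and $\ell_{i+r}\ge\varepsilon^\eta$. For each such $i$, with probability at least $q/2$ we have $s_0\le\tau\le1$, $\Lambda_i\le u$, and none of the above lapses.

On this event, Lemma 2 gives $X\le u\delta_i\le\alpha\sqrt L\,\delta_{i+r}$ on $[\tau-\ell_i,\tau]$. The window $(\tau-\ell_i,\tau-\ell_i/2]$ contains at least $2^{r-2}-1$ disjoint intervals $(t,t+2\ell_{i+r}]$ with $t$ a multiple of $\ell_{i+r}$. Since there is no lapse, each of them contains a test.

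The windows for different $i$ are disjoint. Summing expectations gives $EN\ge cL\,2^r\ge cL^{1+1/(2H)}$. ∎

### Appendix E

**Proof of Proposition 1.** Constants may now depend on $p$ and $\sigma$. With accurate tests one can follow the same sequence $(t_i)$ and stop no later. The lower bound therefore follows from Theorem 2.

For the upper bound, modify Algorithm 1 so that the last test of every unsplit slot ending before time $1$ is made $\lceil3L/p\rceil$ times. Screening then continues beyond the unsplit slot containing $\tau$ with probability at most $\varepsilon^3$. In that case $\Delta\le1$ and $N\le\sum_{j\le J}2^j(2n_j+CL)\le CL/\varepsilon$, because $h_J>\varepsilon/16$. Both contributions to the expectations are negligible.

Otherwise $\Delta$ is at most $h_j$ times an independent geometric variable of mean $1/p$, where $j$ is the level of that slot. By Appendix C, $E\Delta\le C\varepsilon$. The expected number of processed slots that start before $\tau$ is at most $CL^{1+1/(2H)}$, so the repetitions add at most $CL^{2+1/(2H)}$ tests in expectation. Rescaling $\varepsilon$ by a constant completes the proof. ∎

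**Proof of Proposition 2.** Constants may depend on $\sigma$. For the upper bound, take $n=\lceil\varepsilon^{-2/3}\rceil$ readings at time $0$. Their mean is $\hat\tau=\tau+s\zeta$, where $s=\sigma/\sqrt n$ and $\zeta$ is standard normal. For each integer $k\ge0$, test on the set $\{t\in[0,1]:ks\le|t-\hat\tau|\le(k+1)s\}$ with spacing at most $2^k\varepsilon$, endpoints included. Then

$$E\Delta\le\varepsilon E2^{|\zeta|}\le C\varepsilon,\qquad N\le n+4s/\varepsilon+C(1+1/s)\le C\varepsilon^{-2/3}.$$

Rescaling $\varepsilon$ gives the upper bound.

For the lower bound, let $E\Delta\le\varepsilon$ and $n=\lceil4EN\rceil$. With probability at least $1/2$, some $t_i$ with $i\le n$ lies in $[\tau,\tau+4\varepsilon)$. Cut $(0,1]$ into $\lceil2\sqrt n/\sigma\rceil$ cells of equal length $d$. In the readings, replace $\tau$ by the left endpoint of its cell.

Over the first $n$ readings the divergence between the two laws is at most $nd^2/(2\sigma^2)\le1/8$. By Pinsker's inequality the event keeps probability at least $1/4$. But under the new law, given its cell and the times $(t_i)$, the onset is uniform on that cell. Hence $1/4\le4n\varepsilon/d\le Cn^{3/2}\varepsilon$, which gives $EN\ge c\varepsilon^{-2/3}$. ∎
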